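# When Is a Sign Reversal Real? Spurious Sign Patterns of the Grouped-Quantile Lasso across Multiple Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The grouped-quantile lasso reports a profile of coefficients for every predictor it selects, and a profile that changes sign is read as a reversal of that predictor's effect. This paper asks when such a reversal can be spurious. For false positives caused by noise we prove a longest-run law: the exponent governing the frequency of a sign pattern does not depend on the error distribution and, on an equally spaced grid, depends only on the longest run of equal signs. With the nine deciles, a reversal next to the median does not appear until about $p^{0.635}$ of $p$ noise predictors have been selected. The truly reversing predictors can therefore be identified exactly while variable selection fails. False positives caused by correlation with active predictors behave in the opposite way. We characterize their limiting profiles and show that under homoscedastic skewed errors every profile can occur. Two irrelevant predictors suffice to produce a reversal from lower to upper quantiles with probability tending to one.

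## 1 Introduction

A predictor can lower the bad outcomes and raise the good ones, and mean regression will not detect it. Li and Sherwood (2025) report this behavior for the equity premium, where stock variance receives negative coefficients at low quantiles and positive coefficients at high quantiles. Their estimator, the grouped-quantile lasso (gQ-Lasso), penalizes the Euclidean norm of each predictor's coefficients across $K$ quantiles. It also selects generously. In their simulations with four active predictors, it admits on average between 3 and 19 false positives.

Because of the grouping, each false positive comes with a complete coefficient profile. It is natural to ask what these profiles look like, and whether they can be mistaken for reversals. Without a penalty they easily can. As shown below, ordinary quantile regression at the nine deciles gives a sign change to 80% of irrelevant predictors.

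Existing theory does not address the question. Belloni and Chernozhukov (2011), Kato (2011), and Li and Sherwood (2025) bound the estimation error when the penalty dominates the noise. Zheng et al. (2015) and Jacobson et al. (2026) establish oracle properties across quantiles, and the latter derive tests from them. An oracle property excludes false positives, so it says nothing about their signs. For squared loss, Obozinski et al. (2011) determine when a multi-response group lasso finds the right support, while Genovese et al. (2012) and Su et al. (2017) count the selection errors of the lasso. We know of no earlier result on the sign patterns of false positives across quantiles.

We give a two-part answer. First, noise rarely produces reversals. We find the exponent for the number of false positives with each of the $2^K$ sign patterns. The result uses the exact check loss, is uniform along the solution path, and allows $p\gg n$ with up to $n^{1-\omega}$ selected predictors for any $\omega>0$. It extends to correlated blocks of noise predictors when the errors are log-concave, and it can fail for such blocks without a shape condition.

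Second, shrinkage can produce reversals systematically. The profile of a false positive created by correlation with the signal is a ridge trace (Hoerl and Kennard, 1970), in which the reciprocal of the error density acts as the ridge parameter. We determine exactly which limiting sign patterns arise and how many irrelevant predictors each requires.

Section 2 describes the model, Section 3 states the results, and Section 4 concludes. All proofs are in the supplemental material that follows the references.

## 2 Model

### 2.1 Notation

For a matrix $B$ with $K$ columns, $B_k$ is column $k$ and $B^j\in\mathbb R^K$ is row $j$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|B\|_{1,2}=\sum_j\|B^j\|$. A vector $v$ has *pattern* $\sigma\in\{-1,1\}^K$ if $\sigma_kv_k>0$ for all $k$. It *reverses* if it has both a positive and a negative entry. A *run* of $\sigma$ is a maximal interval of indices on which $\sigma$ is constant.

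### 2.2 The Model – Flat and Varying Profiles

Fix $0<\tau_1<\dots<\tau_K<1$. We observe $n$ independent copies of $(y,z,x)$, where
$$y=x^\top b^*+u,\qquad P(u\le z^\top\alpha_k^*\mid z)=\tau_k,\quad k=1,\dots,K.$$
Here $x\sim N_p(0,\Sigma)$ is independent of $(z,u)$, and $z=(1,z_1,\dots,z_q)^\top$. The law of $(z,u)$ is fixed, while $p$, $\Sigma$ and $b^*$ may depend on $n$.

The predictors in $z$ may have real reversals. Those in $x$ have the same coefficient at every quantile, so any estimated reversal among them is spurious. The case $q=0$ is the homoscedastic linear model. Let $\mathcal S=\{j:b_j^*\ne0\}$, $s=|\mathcal S|$ and $p_0=p-s$.

With $\rho_\tau(e)=e\{\tau-I(e\le0)\}$, the gQ-Lasso $(\hat\alpha,\hat\beta)$ is any minimizer of
$$\frac1n\sum_{k=1}^K\sum_{i=1}^n\rho_{\tau_k}(y_i-z_i^\top\alpha_k-x_i^\top\beta_k)+\lambda\Big(\sum_{l=1}^q\|\alpha^l\|+\sum_{j=1}^p\|\beta^j\|\Big).$$
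We index the path by $t=\sqrt n\lambda$. Let $N(t)$ count the $j\notin\mathcal S$ with $\hat\beta^j\neq0$, and let $N_\sigma(t)$ count those for which $\hat\beta^j$ has pattern $\sigma$.

## 3 Theoretical Properties

The scores $\tau_k-I(u\le z^\top\alpha_k^*)$ have the Brownian bridge covariance $\Gamma_{kl}=\min(\tau_k,\tau_l)-\tau_k\tau_l$. Let $Q=\Gamma^{-1}$, let $\theta$ be the smallest eigenvalue of $Q$, and define
$$\theta_\sigma=\min\{v^\top Qv:\ \|v\|=1,\ \sigma_kv_k\ge0\text{ for all }k\},\qquad \kappa_\sigma=\theta_\sigma/\theta .$$

**Lemma 1.** *The number $\theta_\sigma$ is the minimum of $\lambda_{\min}(Q_{JJ})$ over the runs $J$ of $\sigma$. We have $\kappa_\sigma=1$ for constant $\sigma$ and $\kappa_\sigma>1$ otherwise. If $\tau_k=k/(K+1)$ and the longest run of $\sigma$ has length $L$, then*
$$\kappa_\sigma=\frac{\sin^2\{\pi/(2L+2)\}}{\sin^2\{\pi/(2K+2)\}}.$$

The following conditions connect these numbers to the estimator.

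**Condition 1.** The vector $z$ is bounded and $E[zz^\top]$ is nonsingular. The conditional density $f(\cdot\mid z)$ of $u$ is bounded by a constant $\bar f$. For some $c_1>0$, within distance $c_1$ of each $z^\top\alpha_k^*$ this density is at least $c_1$ and is Lipschitz with constant $1/c_1$.

**Condition 2.** $\Sigma_{jj}=1$, and the absolute row sums of $\Sigma$ and $\Sigma^{-1}$ are bounded.

**Condition 3.** For constants $C_0>0$ and $\omega\in(0,1)$, we have $p\le n^{C_0}$, and $t$ ranges over $\mathcal T=[t_0,C_0\sqrt{\log n}]$, where $t_0\ge0$ satisfies $s+p\exp(-\theta t_0^2/2)\le n^{1-\omega}$.

Condition 1 requires no moments of the error. Condition 3 permits penalties well below the noise level, including $\lambda=0$ when $p+s\le n^{1-\omega}$. There is no minimum signal condition.

Put $f_k=E[f(z^\top\alpha_k^*\mid z)]$ and $D=\operatorname{diag}(f_1,\dots,f_K)$. For $M\in\mathbb R^{p\times K}$, let $\mathcal B_t(M)$ be the unique minimizer over $B$ of
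$$\frac12\sum_{k=1}^Kf_k(B_k-\sqrt nb^*)^\top\Sigma(B_k-\sqrt nb^*)-\langle M,B\rangle+t\|B\|_{1,2}.\tag{1}$$
Our technical tool replaces the gQ-Lasso by this quadratic problem.

**Lemma 2.** *Under Conditions 1–3 there is a centered Gaussian matrix $G$ with $\operatorname{Cov}(G_{jk},G_{j'k'})=\Sigma_{jj'}\Gamma_{kk'}$ for which the following holds with probability tending to one. For every $t\in\mathcal T$ and every gQ-Lasso solution, $\|\hat\alpha-\alpha^*\|\le n^{-\omega/8}$ and*
$$\sqrt n\,\hat\beta=\mathcal B_t(G+\mathcal E)\quad\text{for some }\mathcal E\text{ with }\max_j\|\mathcal E^j\|\le n^{-\omega/40}.$$

The error enters through the argument of $\mathcal B_t$. This lets us read off the signs of coefficients that are barely nonzero.

The proof borrows the leave-one-column-out idea that Javanmard and Montanari (2018) used for squared loss. Neither their result nor the robust regression theory of Bellec et al. (2022) covers the check loss. We handle it by a change of measure and by linearizing the loss at observations far from the quantiles, a device that Portnoy and Koenker (1997) used for computation.

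We first consider false positives that are pure noise.

**Condition 4.** The inactive predictors in $x$ are independent of the active ones. They form independent blocks of a fixed size $m$, each with a fixed nonsingular correlation matrix $R$. Either $m=1$, or the broken line through $(0,0),(\tau_1,f_1),\dots,(\tau_K,f_K),(1,0)$ is concave.

The concavity holds whenever $f(\cdot\mid z)$ is log-concave, because $f\circ F^{-1}$ is concave for every log-concave density $f$ with distribution function $F$ (Bobkov, 1996).

**Theorem 3.1 (longest-run law).** *Under Conditions 1–4, the following hold for every pattern $\sigma$.*

*(i) We have*
$$\sup_{t\in\mathcal T}\Big|\log\{1+N_\sigma(t)\}-\big(\log p_0-\theta_\sigma t^2/2\big)_+\Big|=o_P(\log n).$$
*The same is true of $N(t)$ with $\theta$ in place of $\theta_\sigma$.*

*(ii) For each $\xi>0$, with probability tending to one, $N_\sigma(t)=0$ for all $t\in\mathcal T$ satisfying $\theta_\sigma t^2/2\ge\log p_0+\xi\log n$.*

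*(iii) Let $m=1$, let $t\in\mathcal T$ be deterministic, and let $\pi_\sigma$ be the probability that a $N(0,\Gamma)$ vector has pattern $\sigma$ and norm exceeding $t$. If $p_0\pi_\sigma\to\infty$, then $N_\sigma(t)/(p_0\pi_\sigma)\to1$ in probability.*

Parts (i) and (ii) apply to any data-driven choice of $t$ in $\mathcal T$. To interpret them, let $p_0\ge n^\omega$ and write $t^2=2r\log(p_0)/\theta$ with $r<1$. The fit has $p_0^{1-r+o(1)}$ false positives. Among them, $p_0^{1-r\kappa_\sigma+o(1)}$ have pattern $\sigma$ if $r\kappa_\sigma<1$, and none do if $r\kappa_\sigma>1$.

Within the range of Condition 3, pattern $\sigma$ therefore first appears when there are about $p_0^{1-1/\kappa_\sigma}$ false positives. Table 1 gives the values for the grid used in the equity premium analysis. For a reversal at the median, $\kappa_\sigma$ approaches 4 as the grid becomes fine.

*Table 1: The longest-run law for $\tau=0.1,0.2,\dots,0.9$.*

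| Longest run $L$ | 9 | 8 | 7 | 6 | 5 |
|---|---|---|---|---|---|
| $\kappa_\sigma$ | 1 | 1.232 | 1.555 | 2.023 | 2.737 |
| $1-1/\kappa_\sigma$ | 0 | 0.188 | 0.357 | 0.506 | 0.635 |

Part (iii) at $t=0$ gives the unpenalized benchmark. On an equally spaced grid, a $N(0,\Gamma)$ vector consists of partial sums of $K+1$ exchangeable increments that add to zero. Almost surely, exactly one cyclic shift of the increments makes all $K$ sums positive, a classical argument in fluctuation theory. The proportion of noise predictors that reverse thus tends to $1-2/(K+1)$, which is 80% for the deciles.

**Corollary 1.** *Assume Conditions 1–3 with $K\ge2$, $\Sigma=I$, $s\le n^{o(1)}$ and $p\ge n^\omega$. Suppose all slope coefficients in $\alpha^*$ are nonzero. Let $\kappa_*>1$ be the minimum of $\kappa_\sigma$ over nonconstant $\sigma$, and take $t\in\mathcal T$ with $t^2=2r\log(p)/\theta$ for fixed $r$. Then*
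$$P(\text{the estimated and true sets of reversing predictors coincide})\to\begin{cases}1,&r>1/\kappa_*,\\0,&r<1/\kappa_*.\end{cases}$$

For $1/\kappa_*<r<1$, the reversals are recovered exactly although the number of false positives grows polynomially.

We now drop Condition 4 and let inactive predictors be correlated with active ones.

**Theorem 3.2 (manufactured reversals).** *Assume Condition 1, and let $t\to\infty$ with $t=O(\sqrt{\log n})$.*

*(i) Fix $p$, $b^*$ and a nonsingular correlation matrix $\Sigma$. For each $j\notin\mathcal S$, $\hat\beta^j/\lambda$ converges in probability to a deterministic vector $U^j$ that does not depend on the sequence $t$. If exactly $d\ge1$ of these limits are nonzero, there are $\mu_1,\dots,\mu_d>0$ and polynomials $P_j$ of degree less than $d$ such that*
$$U_{jk}=\frac{P_j(f_k)}{(f_k+\mu_1)\cdots(f_k+\mu_d)},\qquad k=1,\dots,K.\tag{2}$$

*(ii) Conversely, take distinct $\mu_1,\dots,\mu_d>0$ and a polynomial $P$ of degree less than $d$. There is a fixed model as in (i), with exactly $d$ inactive predictors, in which one of them has a limit equal to a positive multiple of $\{P(f_k)/\prod_l(f_k+\mu_l)\}_{k\le K}$.*

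The passage to a deterministic limit follows the approach of Knight and Fu (2000) and Bach (2008). Nonzero limits reflect a failure of the irrepresentable condition of Zhao and Yu (2006). What is new is the description of their shapes.

**Corollary 2.** *A unit vector $v$ is the direction of some limit in Theorem 3.2 if and only if $v_k=v_l$ whenever $f_k=f_l$. For a pattern $\sigma$ with this property, the least number of inactive predictors needed for a limit with pattern $\sigma$ is one plus the number of sign changes of $\sigma$ when the quantiles are sorted by $f_k$.*

Three homoscedastic examples illustrate the corollary.

- For exponential errors, $f_k=1-\tau_k$. Every profile occurs, and two irrelevant predictors suffice for a single reversal at any prescribed position.
- For the $\chi^2(3)$ errors and five quantiles simulated by Li and Sherwood, $(f_k)\approx(0.228,0.234,0.188,0.122,0.044)$. Two irrelevant predictors can produce $(-,-,-,+,+)$.
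- For symmetric errors on a symmetric grid, the limit is symmetric, so its two tails cannot have opposite signs.

These coefficients have order $\lambda\gg n^{-1/2}$, so they are large compared with sampling error. The reversal is caused by the grouping. If each quantile is fitted with its own lasso penalty, the limit at $\tau_k$ is one fixed vector divided by $f_k$ (take $K=1$ in (S7) below), and its signs do not depend on $k$.

## 4 Conclusion

Whether a gQ-Lasso reversal can be trusted depends on the kind of false positive that might explain it. Against noise, a reversal in the middle of the distribution is much stronger evidence than selection itself, and Theorem 3.1 gives the exact exponent. Against correlation with active predictors, the shape of the profile alone gives no protection when the densities $f_k$ are distinct. Equation (2) suggests a diagnostic: plot the coefficients against the estimated $f_k$, since a manufactured profile is asymptotically a function of the density.

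The results are asymptotic. They assume independent observations, fixed $K$, and Gaussian flat predictors that are independent of the heteroscedastic ones. They neither confirm nor refute the empirical finding about stock variance.

# Supplemental Material: Proofs

Throughout, $\ell=\log n$, $n$ is large, and $c,C$ are positive constants that may change from line to line.

## S.1 Proof of Lemma 1

Set $\tau_0=0$ and $\tau_{K+1}=1$, and extend vectors by zero at indices $0$ and $K+1$. The precision matrix of the Brownian bridge satisfies
$$v^\top Qv'=\sum_{k=0}^K\frac{(v_{k+1}-v_k)(v'_{k+1}-v'_k)}{\tau_{k+1}-\tau_k}.\tag{S1}$$
Thus $Q$ is tridiagonal with negative entries next to the diagonal.

If $\sigma_kv_k\ge0$ for all $k$, the terms linking adjacent runs are nonnegative, so $v^\top Qv\ge\sum_Jv_J^\top Q_{JJ}v_J$. By the Perron–Frobenius theorem, the lowest eigenvalue of $Q_{JJ}$ is simple and has a positive eigenvector. Giving this vector the sign of the run and extending it by zero proves the first claim. The second follows because the lowest eigenvector of $Q$ is strictly positive.

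On the equally spaced grid, $Q_{JJ}$ is $K+1$ times the second-difference matrix. Its lowest eigenvalue is $4(K+1)\sin^2\{\pi/(2|J|+2)\}$. ∎

## S.2 Proving Lemma 2

### S.2.1 Definitions

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$, uniformly in the deterministic parameters involved. Polynomially many such events may be intersected. Set
$$\delta=n^{-\omega/8},\qquad\eta=\delta^{1/2},\qquad\zeta=\ell^2\sqrt{\eta/n}.$$

Let $W$ have rows $w_i=(z_i,x_i)$, and let $X$ have rows $x_i$. Define
$$\epsilon_{ik}=u_i-z_i^\top\alpha_k^*,\quad\psi_k(e)=\tau_k-I(e\le0),\quad A^*_{ik}=\psi_k(\epsilon_{ik}),\quad V=W^\top A^*/n,\quad\Gamma_n=A^{*\top}A^*/n.$$
Knight's identity reads $\rho_{\tau_k}(e-h)-\rho_{\tau_k}(e)=-h\psi_k(e)+\mathcal R(e,h)$, where
$$\mathcal R(e,h)=\int_0^h\{I(e\le v)-I(e\le0)\}\,dv.$$
In $h$, this remainder is nonnegative, convex and 1-Lipschitz, and it vanishes for $|h|<|e|$.

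Fix $0<c_0\le\min(1,c_1/2)$ so small that $3K^2\bar fc_0\le\lambda_{\min}(\Gamma)/2$ and the $K$ intervals $z^\top\alpha_k^*\pm2c_0$ are disjoint. The density bound makes the latter possible. Let $\mathcal N=\{i:\min_k|\epsilon_{ik}|\le c_0\}$.

Let $\bar{\mathcal S}$ consist of $\mathcal S$ and the coordinates of $z$. We use penalties
$$\mathcal P(\Delta)=\lambda\sum_{j\ne0}\|\Delta^j+o^j\|,\qquad \sum_{j\notin\bar{\mathcal S}}\|o^j\|\le1,\quad \sqrt n\lambda\in\mathcal T,\tag{S2}$$
where $0$ indexes the intercept. Put
$$F(\Delta)=n^{-1}\sum_{i,k}\rho_{\tau_k}(\epsilon_{ik}-w_i^\top\Delta_k)+\mathcal P(\Delta).$$
When the offsets $o^j$ are the true coefficients, $F$ is the gQ-Lasso objective as a function of the estimation error.

### S.2.2 Lemmas used in the proof of Lemma 2

**Lemma S1.** *Fix deterministic offsets as in (S2). The following statements hold, and they also hold when one coordinate of $x$ is deleted from $w$.*

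*(a) W.o.p., for all $t\in\mathcal T$, $F$ has a minimizer, and every minimizer satisfies $\|\Delta\|\le\delta$ and $\|\Delta\|_{1,2}\le\sqrt n$.*

*(b) For each fixed $t\in\mathcal T$, w.o.p. every minimizer satisfies $\max_{i,k}|w_i^\top\Delta_k|\le\eta$.*

*Proof.* For a set $\mathcal I$ of observations and an $n\times K$ matrix $A$, let
$$F_{\mathcal I,A}(\Delta)=-\langle W^\top A/n,\Delta\rangle+\frac1n\sum_{l\in\mathcal I}\sum_k\mathcal R(\epsilon_{lk},w_l^\top\Delta_k)+\mathcal P(\Delta)-\mathcal P(0).$$
Let $A^{i,a}$ be $A^*$ with row $i$ replaced by $a\in[-2,2]^K$. We use three kinds of objective:
$$F-F(0)=F_{\{1,\dots,n\},A^*},\qquad F^0=F_{\mathcal N,A^*},\qquad F^{i,a}=F_{\mathcal N\setminus\{i\},A^{i,a}}.$$

*Step 1: few scores are large.* Hoeffding's inequality and Gaussian tails give, w.o.p.,
$$\max_{i,j}|w_{ij}|\le\ell,\quad\max_j\|V^j\|\le\ell/\sqrt n,\quad\|\Gamma_n-\Gamma\|\le\ell/\sqrt n,\quad|\mathcal N|\le3K\bar fc_0n.$$
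Let $T=\bar{\mathcal S}\cup\{j:\sqrt n\|V^j\|>t_0-1\}$. Then $|T|\le s+q+1+Y^2$, where $Y^2=\sum_j(\sqrt n\|V^j\|-t_0+2)_+^2$ is summed over the coordinates of $x$.

Given $A^*$, these rows of $\sqrt nV$ are Gaussian with covariance $\Sigma\otimes\Gamma_n$. A chi-square tail bound yields $E[Y^2\mid A^*]\le p\exp\{-\theta t_0^2/2+O(\sqrt\ell)\}$. Also, $Y$ is a $C$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and Condition 3 give $|T|\le n^{1-\omega/2}=n\delta^4$ w.o.p.

*Step 2: localization.* Let $F'$ be any of the three objectives, and suppose $F'(\Delta)\le0$ and $\|\Delta\|\le\delta$. Changing one row of $A^*$ moves each $V^j$ by at most $C\ell/n$. Dropping the nonnegative remainders gives
$$0\ge\frac1{2\sqrt n}\sum_{j\notin T}\|\Delta^j\|-\frac{C\ell}{\sqrt n}\sum_{j\in T}\|\Delta^j\|-2\lambda .$$
Hence $\|\Delta\|_{1,2}\le L_n:=C\ell\sqrt n\delta^3$. The remainder term in $F'$ is then at most $C\ell L_n/\sqrt n$, so
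$$Z(\Delta):=\frac1n\sum_{l,k}I(|\epsilon_{lk}|\le c_0)\min\{\mathcal R(\epsilon_{lk},w_l^\top\Delta_k),1\}\le C\ell^2\delta^3+K/n.\tag{S3}$$

On the other hand, Condition 1 gives $EZ(\Delta)\ge(c_1/2)\sum_kE\min\{(w^\top\Delta_k)^2,c_0^2\}$. We have $E(w^\top\Delta_k)^2\ge c\|\Delta_k\|^2$ and $E(w^\top\Delta_k)^4\le C\|\Delta_k\|^4$. Since $\min(v^2,c_0^2)\ge v^2-v^4/c_0^2$, it follows that $EZ(\Delta)\ge c\delta^2$ when $\|\Delta\|=\delta$.

Symmetrization, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) and the bounded differences inequality give, w.o.p.,
$$\sup_{\|\Delta\|_{1,2}\le L_n}|Z-EZ|\le CL_n\sqrt{\ell/n}+\ell/\sqrt n=o(\delta^2).$$
So (S3) is impossible when $\|\Delta\|=\delta$. The closed convex set $\{F'\le0\}$ contains $0$, and therefore lies inside the ball of radius $\delta$. Thus $F'$ has minimizers, and all of them satisfy $\|\Delta\|\le\delta$ and $\|\Delta\|_{1,2}\le L_n$. The events used do not depend on $t$, $i$ or $a$, which proves (a).

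*Step 3: one fitted value.* Fix $t$, $i$ and $a\in\{-2,2\}^K$. Let $\Delta^{i,a}$ be the minimum-norm minimizer of $F^{i,a}$, or zero if there is none. Condition on all $(z_l,u_l)$. Put $J=\mathcal N^c\cup\{i\}$, let $A_J$ consist of rows $J$ of $A^{i,a}$, and let $\Pi$ project onto its column space. By Step 1 and the choice of $c_0$,
$$A_J^\top A_J\succeq n\Gamma_n-K(|\mathcal N|+1)I\succeq cnI,\qquad\text{so}\qquad\Pi_{ii}\le C/n.$$

The objective $F^{i,a}$ depends on $X_J$ only through $A_J^\top X_J$. Hence $(I-\Pi)X_J$ is conditionally independent of $\Delta^{i,a}$. Its row $i$ is $N(0,(1-\Pi_{ii})\Sigma)$, so w.o.p. the inner product of this row with $\Delta^{i,a}_k$ is at most $C\ell\delta$ in absolute value.

Row $i$ of $\Pi X_J$ has centered Gaussian entries of variance $\Pi_{ii}$, so w.o.p. it contributes at most $C\ell L_n/\sqrt n$. The coordinates of $z_i$ contribute at most $C\delta$. Altogether, w.o.p., $|w_i^\top\Delta_k^{i,a}|\le C\ell\delta$ for all $i$, $k$ and $a\in\{-2,2\}^K$.

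*Step 4: return to $F$.* Let $\Delta$ minimize $F^0$, and put $h=\Delta^\top w_i$. Observation $i$ contributes to $nF^0$ a convex function of $h$ with subgradients in $[-1,1]^K$. The optimality conditions therefore show that $\Delta$ also minimizes $F^{i,a}$ for some $a\in[-1,1]^K$.

Choose $a'\in\{-2,2\}^K$ with $a'_kh_k\ge0$ for all $k$, and put $h'=(\Delta^{i,a'})^\top w_i$. Adding the minimizing inequalities for $F^{i,a}$ and $F^{i,a'}$ gives $(a'-a)^\top h\le(a'-a)^\top h'$. Hence
$$\|h\|_1\le3\|h'\|_1\le C\ell\delta\le\eta .$$
Since $\eta<c_0$, all remainders omitted from $F^0$ vanish at $\Delta$. As $F-F(0)\ge F^0$ everywhere, the two functions have the same minimizers. This proves (b). ∎

Now fix a coordinate $j$ of $x$, and let $\Omega=\Sigma^{-1}$. Define
$$\tilde x_i=(\Omega x_i)_j/\Omega_{jj}=x_{ij}-\gamma^\top x_{i,-j}.$$
This variable is independent of $(z_i,u_i,x_{i,-j})$ and has variance $\phi=1/\Omega_{jj}\in[c,1]$. Also $\|\gamma\|_1\le C$.

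Let $W^\circ$ have rows $w_i^\circ=(z_i,x_{i,-j})$, and write $g(A)=n^{-1}\sum_i\tilde x_iA^i\in\mathbb R^K$. For $h\in\mathbb R^K$, call $(\Delta,A)$ *optimal for* $(h,\mathcal P)$ if
$$A_{ik}\in\partial\rho_{\tau_k}(\epsilon_{ik}-\tilde x_ih_k-w_i^{\circ\top}\Delta_k)\ \text{ for all }i,k,\qquad W^{\circ\top}A/n\in\partial\mathcal P(\Delta).$$

**Lemma S2.** *Fix $C_1$, a deterministic $h$ with $\|h\|\le C_1\sqrt{\ell/n}$, and a deterministic penalty (S2). W.o.p. there is an optimal pair with $\|\Delta\|_{1,2}\le\sqrt n$ and $\|g(A)-g(A^*)+\phi Dh\|\le\zeta$.*

*Proof.* Let $\chi$ be a smooth function equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $\bar x_i=\tilde x_iI(|\tilde x_i|\le\ell)$ and
$$T_i(v)=v-\bar x_i\sum_kh_k\,\chi\{(v-z_i^\top\alpha_k^*)/c_0\},\qquad u_i'=T_i(u_i).$$
The map $T_i$ is an increasing diffeomorphism. It maps each interval $z_i^\top\alpha_k^*\pm2c_0$ onto itself and is the identity elsewhere.

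Define $\tilde P$ by keeping the law of the predictors and giving $u_i$ the conditional density $f(T_i(v)\mid z_i)T_i'(v)$. Under $\tilde P$, the sample $(z_i,u_i',x_i)$ has the original law of $(z_i,u_i,x_i)$. By Condition 1, the likelihood ratio $dP/d\tilde P$ of one observation is $1+O(|\bar x_i|\|h\|)$. Under $\tilde P$ it has mean one, so its second moment is at most $1+C\|h\|^2$. For any event $\mathcal A$, the Cauchy–Schwarz inequality gives
$$P(\mathcal A)\le e^{Cn\|h\|^2}\tilde P(\mathcal A)^{1/2}\le n^{C}\tilde P(\mathcal A)^{1/2}.$$
Events that hold w.o.p. under $\tilde P$ therefore also do so under $P$.

Put $\epsilon'_{ik}=u_i'-z_i^\top\alpha_k^*$ and $A'_{ik}=\psi_k(\epsilon'_{ik})$. Form the objective $F$ from the data $(w_i^\circ,u_i')$. Let $\Delta$ be its minimum-norm minimizer, and let $A$ be the minimum-norm matrix of loss subgradients satisfying its optimality conditions. Under $\tilde P$, the triple $(\Delta,A,A')$ is independent of $(\tilde x_i)_{i\le n}$.

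By Lemma S1, w.o.p. $\|\Delta\|_{1,2}\le\sqrt n$ and all $|w_i^{\circ\top}\Delta_k|\le\eta$. Hence $A_{ik}=A'_{ik}$ unless $|\epsilon'_{ik}|\le\eta$, and $\|A-A'\|^2\le Cn\eta$ w.o.p. A conditional Gaussian bound gives $\|g(A)-g(A')\|\le C\ell\sqrt{\eta/n}$ w.o.p. All these conclusions transfer to $P$.

W.o.p. $\bar x_i=\tilde x_i$ for all $i$. If $|\epsilon_{ik}|\le c_0$, then $\epsilon'_{ik}=\epsilon_{ik}-\tilde x_ih_k$. Otherwise both numbers have the sign of $\epsilon_{ik}$, and they keep it after $w_i^{\circ\top}\Delta_k$ is subtracted. So $(\Delta,A)$ is optimal for $(h,\mathcal P)$, and
$$g(A')_k-g(A^*)_k=\frac1n\sum_i\bar x_i\{\psi_k(\epsilon_{ik}-\bar x_ih_k)-\psi_k(\epsilon_{ik})\}.$$
Under $P$, the summands are independent and bounded by $\ell$. They have variance at most $C\|h\|\le\eta$ and mean $-\phi f_kh_k+O(\ell/n)$. By Bernstein's inequality, their average is within $\ell\sqrt{\eta/n}$ of this mean w.o.p. The errors sum to at most $\zeta$. ∎

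### S.2.3 Proof of Lemma 2

Let $\hat\Delta$ be the error matrix of a gQ-Lasso solution at any $t\in\mathcal T$. Let $\hat A$ be a matrix of loss subgradients satisfying its optimality conditions. Lemma S1(a) bounds $\hat\Delta$, and in particular $\hat\alpha-\alpha^*$.

Fix $j$ and put $\hat h=\hat\Delta^j$. Extend $\gamma$ by zeros on $z$, and set $\tilde\Delta^l=\hat\Delta^l+\gamma_l\hat h$ for $l\ne j$. Let $\mathcal P_{\lambda,h'}$ be the penalty whose offset in row $l$ is the true coefficient row minus $\gamma_lh'$. It satisfies (S2) whenever $\|h'\|\le\delta$. The pair $(\tilde\Delta,\hat A)$ is optimal for $(\hat h,\mathcal P_{\lambda,\hat h})$, and $\|\tilde\Delta\|_{1,2}\le C\sqrt n$.

Put $\hat g=g(\hat A)-g(A^*)$. The optimality conditions give $\|g(\hat A)\|\le\lambda(1+\|\gamma\|_1)$. Together with a Gaussian maximal inequality for $g(A^*)$, this shows that, with probability tending to one, $\|\hat g\|\le C_2\sqrt{\ell/n}$ for all $j$ and $t$.

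Let $\varrho_n=C_1\sqrt{\ell/n}$, with $C_1$ chosen below. Apply Lemma S2 simultaneously to all $j$ and all $(h,\mathcal P_{\lambda',h'})$ with $(h,h',\lambda')$ in an $n^{-3}$-net of
$$\{\|h\|\le\varrho_n\}\times\{\|h'\|\le\delta\}\times n^{-1/2}\mathcal T.$$
The net has polynomial size.

Take a net point with $(h',\lambda')$ within $n^{-3}$ of $(\hat h,\lambda)$, and let $(\Delta,A)$ be its optimal pair. Write $\mathcal D=\mathcal P_{\lambda',h'}-\mathcal P_{\lambda,\hat h}$. Monotonicity of $\partial\rho_{\tau_k}$, followed by the subgradient inequalities for the two penalties, gives
$$\langle g(\hat A)-g(A),\hat h-h\rangle\le-\langle W^{\circ\top}(\hat A-A)/n,\tilde\Delta-\Delta\rangle\le\mathcal D(\tilde\Delta)-\mathcal D(\Delta)\le Cn^{-5/2}.$$
Consequently,
$$\langle\hat g+\phi Dh,\hat h-h\rangle\le\zeta\|\hat h-h\|+Cn^{-5/2}.\tag{S4}$$
Both sides are $C$-Lipschitz in $h$, so (S4) extends to every $h$ with $\|h\|\le\varrho_n$.

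Suppose $\|\hat h\|>\varrho_n/2$. Taking $h=\varrho_n\hat h/(4\|\hat h\|)$ in (S4) gives
$$\phi(\min_kf_k)\varrho_n/4\le\|\hat g\|+\zeta+Cn^{-2}.$$
This is false when $C_1$ is large relative to $C_2$. Hence $\|\hat h\|\le\varrho_n/2$. Now put $e=\hat g+\phi D\hat h$. If $e\ne0$, taking $h=\hat h-\zeta e/\|e\|$ in (S4) gives $\|e\|\le C\zeta$.

The vector $e/\phi$ is row $j$ of $\Omega X^\top(\hat A-A^*)/n+(\hat\beta-b^*\mathbf 1^\top)D$. Multiplying this matrix by $\sqrt n\Sigma$ and using Condition 2, we obtain
$$\frac{X^\top\hat A}{\sqrt n}=\frac{X^\top A^*}{\sqrt n}+\mathcal E'-\Sigma\sqrt n(\hat\beta-b^*\mathbf 1^\top)D,\qquad\max_j\|\mathcal E'^j\|\le C\ell^2n^{-\omega/32}.$$
Row $j$ of the left side belongs to $t\,\partial\|\hat\beta^j\|$. These are the optimality conditions of (1) with $M=X^\top A^*/\sqrt n+\mathcal E'$.

Finally, put $O=A^*(n\Gamma_n)^{-1/2}$, or any fixed matrix with orthonormal columns if $\Gamma_n$ is singular. Since $O$ is independent of $X$, the matrix $G=X^\top O\Gamma^{1/2}$ has the required law. By Step 1 of Lemma S1, its rows are within $C\ell^2/\sqrt n$ of those of $X^\top A^*/\sqrt n$ w.o.p. ∎

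## S.3 Proof of Theorem 3.1

Problem (1) separates over the inactive blocks. In this section $G$, $\mathcal E$, $M$ and $B=\mathcal B_t(M)$ refer to one block. The optimality conditions are
$$M=\Psi+RBD,\qquad\|\Psi^j\|\le t,\qquad\Psi^j=tB^j/\|B^j\|\ \text{ if }B^j\ne0.\tag{S5}$$
The map $\mathcal B_t$ is continuous, and $\mathcal B_t(tM)=t\mathcal B_1(M)$ for $t>0$. When $m=1$, (S5) shows that $B\ne0$ exactly when $\|M\|>t$, and that $B$ then has the signs of $M$.

Define the norm $\|M\|_*^2=\operatorname{tr}(M^\top R^{-1}MQ)$. The variables $\|G\|_*^2$ are independent across blocks and have law $\chi^2_{mK}$.

*The cost of a pattern.* We claim that
$$B^j\ne0\ \text{ and }\ \sigma_kB_{jk}\ge0\text{ for all }k\quad\Longrightarrow\quad\|M\|_*^2\ge\theta_\sigma t^2.\tag{S6}$$
For $m=1$, this follows from the description just given.

For $m>1$, put $f_0=f_{K+1}=0$ and $a_k=(f_{k+1}-f_k)/(\tau_{k+1}-\tau_k)$. By (S1), summation by parts and concavity, every $v$ satisfies
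$$v^\top QDv=\sum_{k=0}^K\frac{f_k+f_{k+1}}2\,\frac{(v_{k+1}-v_k)^2}{\tau_{k+1}-\tau_k}+\frac12\sum_{k=1}^K(a_{k-1}-a_k)v_k^2\ge0 .$$
Expanding (S5) therefore gives
$$\|M\|_*^2=\|\Psi\|_*^2+2t\sum_{l:B^l\ne0}\frac{B^{l\top}QDB^l}{\|B^l\|}+\|RBD\|_*^2\ge\|\Psi\|_*^2 .$$
Because $R_{jj}=1$, we have $v^\top R^{-1}v\ge v_j^2$ for $v\in\mathbb R^m$. Applying this to the columns of $\Psi Q^{1/2}$ gives $\|\Psi\|_*^2\ge\Psi^{j\top}Q\Psi^j\ge\theta_\sigma t^2$, which proves (S6).

*Upper bounds.* On the event of Lemma 2, (S6) gives
$$N_\sigma(t)\le m\cdot\#\{\text{blocks with }\|G\|_*\ge\sqrt{\theta_\sigma}\,t-1\}.$$
The right side is nonincreasing in $t$, and its mean is at most $p_0\exp\{-\theta_\sigma t^2/2+O(\sqrt\ell)\}$. Markov's inequality proves (ii).

Apply Markov's inequality also at finitely many values of $t^2$ spaced $\xi\ell$ apart, for arbitrary $\xi>0$. This proves the upper bound in (i). Every nonzero row satisfies the hypothesis of (S6) for some $\sigma$, so the argument bounds $N(t)$ as well.

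*Lower bounds.* Fix $\xi>0$. Choose $v$ with pattern $\sigma$, $\|v\|>1$ and $v^\top Qv<\theta_\sigma+\xi$. By the case $m=1$, we can write $v=Db+b/\|b\|$ with $b$ of pattern $\sigma$. Let $e_1$ be the first coordinate vector and put $M^\circ=Re_1v^\top$.

At $t=1$, (S5) holds for $M^\circ$ with $B=e_1b^\top$ and $\Psi^l=R_{l1}b/\|b\|$. Moreover, $\|M^\circ\|_*^2=v^\top Qv$. By continuity there is $\varrho>0$ such that, whenever $\|M-M^\circ\|\le2\varrho$, the first row of $\mathcal B_1(M)$ has pattern $\sigma$ and $\|M\|_*^2<\theta_\sigma+\xi$.

Cover $[1,C_0\sqrt\ell]$ by $O(\log\ell)$ intervals $[t',(1+\xi')t']$ with $t'\ge1$. Take the constant $\xi'$ small enough that $\|G/t'-M^\circ\|\le\varrho$ implies $\|(G+\mathcal E)/t-M^\circ\|\le2\varrho$ throughout the interval. Each block with this property contributes to $N_\sigma(t)$.

The number of such blocks is binomial, with mean at least $cp_0\exp\{-(\theta_\sigma+\xi)t'^2/2\}$. By Chebyshev's inequality, with probability tending to one, all of these counts whose means exceed $n^\xi$ are at least half their means. Therefore, uniformly over $t\ge1$ in $\mathcal T$,
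$$\log\{1+N_\sigma(t)\}\ge(\log p_0-\theta_\sigma t^2/2)_+-C\xi\ell .$$

For $t\le1$, use $B=R^{-1}(M-\Psi)D^{-1}$ with $\Psi$ bounded. The first row has pattern $\sigma$ whenever $M$ is within distance 2 of a sufficiently large fixed multiple of $Re_1\sigma^\top D$. Each block has a fixed positive probability that $G$ lies within distance 1 of that point, and the same binomial argument applies. As $\xi$ is arbitrary, (i) follows. The lower bound for $N(t)$ comes from a constant pattern.

*Part (iii).* Let $\mathcal O$ be the set of vectors with pattern $\sigma$ and norm exceeding $t$, and put $\nu=n^{-\omega/40}$. Then
$$G-\nu\sigma\in\mathcal O\ \Longrightarrow\ G+\mathcal E\in\mathcal O\ \Longrightarrow\ G+\nu\sigma\in\mathcal O.$$
A shift by $\pm\nu\sigma$ changes the Gaussian density by a factor $1+o(1)$ on $\{\|v\|\le\ell\}$. The complement of that ball has probability $o(1/p)$. So $N_\sigma(t)$ lies between two binomial variables with means $(1+o(1))p_0\pi_\sigma$, and the claim follows. ∎

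*The shape condition cannot be dropped.* Take $(\tau_1,\tau_2)=(1/3,2/3)$ and $\sigma=(1,-1)$, so that $\theta_\sigma=6$. Let $m=2$, $R_{12}=0.9$ and $(f_1,f_2)=(a^{-2},1)$. Define $M^\circ$ by (S5) with $t=1$, $B^1=(a,-1/2)$ and $B^2=(a,1)$.

As $a\to\infty$, the columns of $M^\circ$ tend to $(1,1)^\top$ and $R(-1/2,1)^\top$. Hence
$$\|M^\circ\|_*^2\to6\,(2/1.9-0.5+0.35)<5.5.$$
For large fixed $a$, the lower bound above applies to this $M^\circ$ with $5.5$ in place of $\theta_\sigma$. The conclusion of (i) then fails.

## S.4 Proof of Corollary 1

By Lemma 2, the slope coefficients of $z$ have the correct signs with probability tending to one.

Let $f=(f_1,\dots,f_K)^\top$. Since $\Sigma=I$, the row $\hat\beta^j$ reverses only if $v=G^j+\mathcal E^j+\sqrt nb_j^*f$ reverses and $\|v\|>t$. For such $v$ and any real $\mu$,
$$\|v-\mu f\|\ge\max\{|\mu|\min_kf_k,\ t-|\mu|\|f\|\}\ge ct.$$
A reversal at $j\in\mathcal S$ therefore requires $\|G^j\|\ge ct-1$. For $r>0$ this has probability at most $n^{-c}$. Since $s\le n^{o(1)}$, with probability tending to one no active predictor in $x$ reverses.

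If $r>1/\kappa_*$, the proof of Theorem 3.1(ii) excludes reversals outside $\mathcal S$. It covers rows with zero entries because (S6) does. If $r<1/\kappa_*$, Theorem 3.1(i) produces a spurious reversal. ∎

## S.5 Proof of Theorem 3.2

*Part (i).* Conditions 2 and 3 hold with $t_0=0$. By Lemma 2, with probability tending to one, $(\hat\beta-b^*\mathbf 1^\top)/\lambda$ minimizes
$$\frac12\sum_kf_kU_k^\top\Sigma U_k-\langle(G+\mathcal E)/t,U\rangle+\sum_j\big(\|U^j+b_j^*\mathbf 1/\lambda\|-\|b_j^*\mathbf 1/\lambda\|\big).$$
The coefficient of the linear term tends to zero in probability. For $j\in\mathcal S$, the penalty term tends locally uniformly to $\operatorname{sign}(b_j^*)\mathbf 1^\top U^j/\sqrt K$. The objectives are convex and their limit is strongly convex, so the minimizers converge.

Minimizing out the rows in $\mathcal S$ leaves the following objective for the inactive rows:
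$$\sum_k\Big(\frac{f_k}2U_k^\top HU_k-g^\top U_k\Big)+\|U\|_{1,2},\tag{S7}$$
where
$$H=\operatorname{Cov}(x_{\mathcal S^c}\mid x_{\mathcal S}),\qquad g=K^{-1/2}\Sigma_{\mathcal S^c\mathcal S}\Sigma_{\mathcal S\mathcal S}^{-1}\operatorname{sign}(b^*_{\mathcal S}).$$

Let $J$ index the $d$ nonzero rows of the minimizer, and put $\Xi=\operatorname{diag}(1/\|U^j\|)_{j\in J}$. The optimality conditions give
$$U_{J,k}=(f_kH_{JJ}+\Xi)^{-1}g_J.$$
The positive definite matrices $H_{JJ}$ and $\Xi$ do not depend on $k$. Diagonalizing them simultaneously yields $(fH_{JJ}+\Xi)^{-1}=\sum_{l=1}^d\varphi_l\varphi_l^\top/(f+\mu_l)$ for all $f>0$, with $\mu_l>0$. This proves (2).

*Part (ii).* Expand $P(f)/\prod_l(f+\mu_l)=\sum_la_l/(f+\mu_l)$. Choose an orthogonal $d\times d$ matrix $O$ whose first row has no zeros, and define
$$H_0=O\operatorname{diag}(1/\mu_l)O^\top,\qquad g_0=O\big(a_l/(\mu_lO_{1l})\big)_{l\le d},\qquad\Theta_k=(f_kH_0+I)^{-1}g_0.$$
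Then $\Theta_{1k}=\sum_la_l/(f_k+\mu_l)$ is the prescribed profile.

Let $\Lambda$ be diagonal with $\Lambda_{jj}=\|\Theta^j\|$, or $\Lambda_{jj}=1$ if $\Theta^j=0$. For $\xi>0$, put
$$H=\xi\Lambda^{-1}H_0\Lambda^{-1},\qquad g=\Lambda^{-1}g_0,\qquad U=\Lambda\Theta/\xi .$$
Then $g-f_kHU_k=\Lambda^{-1}\Theta_k$. Row $j$ of $\Lambda^{-1}\Theta$ equals $U^j/\|U^j\|$ if $U^j\ne0$, and is zero otherwise. Hence $U$ minimizes (S7).

It remains to realize $(H,g)$ with standardized predictors. Take $\xi$ so small that every $H_{jj}\le1/2$, and take an integer $s\ge\max(2,2K\max_jg_j^2)$. There are vectors $v_j\in\mathbb R^s$ with
$$v_j^\top\mathbf 1=\sqrt Kg_j,\qquad\|v_j\|^2=1-H_{jj}.$$
Let $x_{\mathcal S}\sim N(0,I_s)$ and $b^*_{\mathcal S}=\mathbf 1$. Define inactive predictor $j$ as $v_j^\top x_{\mathcal S}+e_j$, where $(e_1,\dots,e_d)\sim N(0,H)$ is independent of $x_{\mathcal S}$. The resulting $\Sigma$ is a nonsingular correlation matrix, and it gives the required $H$ and $g$. ∎

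## S.6 Proof of Corollary 2

Both necessity statements follow from (2), because the denominator is positive and a nonzero polynomial of degree less than $d$ changes sign at most $d-1$ times.

For a prescribed $v$, let $d$ be the number of distinct values among the $f_k$. Choose distinct $\mu_l>0$ and let $P$ interpolate $v_k\prod_l(f_k+\mu_l)$ at these values. For a pattern with $d-1$ sign changes in density order, place one simple root of $P$ in each gap where the sign changes, and choose the overall sign to match. In both cases Theorem 3.2(ii) supplies the model. ∎
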